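\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Moderate deviations for the SK model]{The exact range of the normal approximation for the free energy in the high-temperature SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the moderate deviations of the free energy in the Sherrington--Kirkpatrick model with Gaussian couplings and no external field, at every inverse temperature $0<\beta<1$. Let $X_N$ be the standardized logarithm of the partition function. For $1\ll t\ll N$ we prove that $-\log P(X_N>t)\sim\min\{t^2/2,NJ\}$, where $J=(\beta^{-2}-\beta^2)/4+\log\beta$, whereas $-\log P(X_N<-t)\sim t^2/2$. For $0\le t\le\tau\sqrt N$ with $\tau<\sqrt{2J}$ we find the upper tail up to a bounded factor, and up to a factor $1+o(1)$ if $t=o(\sqrt N)$. Its ratio to the normal tail tends to one if and only if $t=o(N^{1/3})$. As $t/\sqrt N$ crosses $\sqrt{2J}$, the largest eigenvalue of the coupling matrix, conditioned on $X_N>t$, jumps from $2$ to $\beta+1/\beta$.
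\end{abstract}

\maketitle

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model \cite{SK} is the basic mean field model of a spin glass. Its configuration space is $\mathcal S_N=\{-1,+1\}^N$. Let $G$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE): $G$ is symmetric, and the entries $G_{ij}$, $i\le j$, are independent centered Gaussian variables with variance $(1+\delta_{ij})/N$. The \emph{Hamiltonian} and the \emph{partition function} at inverse temperature $\beta>0$ are
\[
H(\sigma)=-\sum_{i<j}G_{ij}\sigma_i\sigma_j,\qquad Z_N=\sum_{\sigma\in\mathcal S_N}e^{-\beta H(\sigma)} .
\]
The diagonal of $G$ does not enter the model and is kept for the sake of orthogonal invariance. We have $\E Z_N=2^Ne^{\beta^2(N-1)/4}$.

In the high-temperature phase $\beta<1$, the \emph{free energy} $N^{-1}\log Z_N$ has the same limit as $N^{-1}\log \E Z_N$. Its fluctuations were found by Aizenman, Lebowitz and Ruelle.

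\begin{theorem}[CLT, \cite{ALR}]\label{CLT}
Let $0<\beta<1$ and $v=-\frac12\big(\log(1-\beta^2)+\beta^2\big)$. Then
\[
X_N:=\frac1{\sqrt v}\Big(\log\frac{Z_N}{\E Z_N}+\frac v2\Big)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}

Another proof is in \cite{CN}, and central limit theorems near and at $\beta=1$ are proved in \cite{DK,DH}. At the other end of the scale, deviations of order $N$ have been studied through the moments $\E Z_N^a$ with $a$ fixed \cite{Tal07,PR}. Recent work in this direction includes \cite{Bou,Pei} and, for the ground state, \cite{CGKLM}. Smaller upper deviations for $\beta>1$ are treated in \cite{AL}.

Less is known about the scales between $1$ and $N$ when $\beta<1$. Sub-Gaussian bounds for the lower tail go back to Talagrand \cite{Tal98}, and they also follow from inequalities for convex functions of Gaussian vectors \cite{PV,Che}. We are not aware of an earlier answer to the following question. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For which sequences $t_N\to\infty$ is
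\begin{equation}\label{question}
P(X_N>t_N)\approx 1-\Phi(t_N),
\end{equation}
and what replaces this approximation when it fails?

Meiners and Reichenbachs asked this question for the random energy model (REM), in which the $2^N$ energies are independent $\mathcal N(0,N)$ variables. Recall that $(Y_N)$ satisfies the \emph{large deviation principle} (LDP) with speed $\gamma_N\to\infty$ and lower semicontinuous rate function $I$ if, for every Borel set $A$, all limit points of $-\gamma_N^{-1}\log P(Y_N\in A)$ lie between $\inf_{\overline A}I$ and $\inf_{A^\circ}I$.

\begin{theorem}[Moderate deviations in the REM, \cite{MR}]\label{REM}
Let $0<\beta<\sqrt{(\log 2)/2}$, let $t_N\to\infty$, and let $X_N^{\rm REM}$ be the logarithm of the REM partition function, standardized as in the CLT of \cite{BKL}. If $t_N=o(\sqrt N)$, then $X^{\rm REM}_N/t_N$ satisfies the LDP with speed $t_N^2$ and rate function $x^2/2$. If $\liminf t_N/\sqrt N>0$, it satisfies the LDP with every speed $o(N)$ and a rate function that is infinite away from $0$.
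\end{theorem}

Their proof truncates the independent summands of the partition function. In the SK model the summands are strongly dependent, and the moments of $Z_N$ cannot be used without a truncation either: $\E Z_N^k/(\E Z_N)^k$ is exponentially large as soon as $k>4\beta^{-2}\log 2$, while \eqref{question} calls for $k$ of order $t_N$.

We show that the threshold $\sqrt N$ nevertheless persists in the whole high-temperature phase of the SK model. We also find its exact location and the behavior beyond it. Put
\begin{equation}\label{defJ}
J:=\frac{\beta^{-2}-\beta^2}4+\log\beta
=\frac12\int_1^{\beta^{-2}}(y-1)\Big(\frac1y-\beta^2\Big)dy
=\frac12\int_2^{\beta+1/\beta}\sqrt{y^2-4}\,dy .
\end{equation}
Our main result is the following.

\begin{theorem}[Moderate deviations in the SK model]\label{MDP}
Let $0<\beta<1$, $t_N\to\infty$ and $t_N=o(N)$.
\begin{enumerate}[(i)]
\item $\log P(X_N>t_N)=-(1+o(1))\min\{t_N^2/2,\,NJ\}$.
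\item $\log P(X_N<-t_N)=-(1+o(1))\,t_N^2/2$.
\item $X_N/t_N$ satisfies the LDP with speed $t_N^2$ and rate function $x^2/2$ if and only if $t_N=o(\sqrt N)$. On the critical scale, $X_N/\sqrt N$ satisfies the LDP with speed $N$ and rate function
\[
I(x)=\begin{cases}x^2/2&\text{if }x\le\sqrt{2J},\\ J&\text{if }x>\sqrt{2J}.\end{cases}
\]
\end{enumerate}
\end{theorem}

Below the threshold we can estimate the probability itself, and not only its logarithm.

\begin{theorem}[Cram\'er-type asymptotics]\label{Cramer}
Let $0<\beta<1$ and $c_\beta:=\dfrac{\beta^6}{12(1-\beta^2)^3v^{3/2}}$.
\begin{enumerate}[(i)]
\item For every $0<\tau<\sqrt{2J}$ we have, uniformly in $0\le t\le\tau\sqrt N$,
\[
\frac{P(X_N>t)}{1-\Phi(t)}=\exp\Big(c_\beta\frac{t^3}{N}+O\Big(\frac{t^2}N\Big)+o(1)\Big).
\]
\item For a sequence $t_N\ge0$, the ratio $P(X_N>t_N)/(1-\Phi(t_N))$ tends to $1$ if and only if $t_N=o(N^{1/3})$.
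\end{enumerate}
\end{theorem}

The last theorem identifies the event that destroys the normal approximation. We write $\mu_{\max}(\cdot)$ for the largest eigenvalue of a symmetric $N\times N$ matrix.

\begin{theorem}[The transition in the spectrum]\label{Spec}
Let $0<\beta<1$, $t_N\to\infty$ and $t_N=o(N)$. Conditionally on $\{X_N>t_N\}$, we have in probability
\[
\mu_{\max}(G)\longrightarrow\begin{cases}2&\text{if }\limsup t_N/\sqrt N<\sqrt{2J},\\ \beta+1/\beta&\text{if }\liminf t_N/\sqrt N>\sqrt{2J}.\end{cases}
\]
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[1.] There are $n\asymp N^2$ independent couplings. The ranges $o(n^{1/6})$ in Theorem \ref{Cramer} (ii) and $o(n^{1/2})$ in Theorem \ref{MDP} (ii) are those of Cram\'er's theorem for $n$ independent summands. The upper tail, however, stops being Gaussian on the logarithmic scale already at order $n^{1/4}$.
\item[2.] To leading order, all moderate upper deviations beyond the threshold have the same cost $NJ$. By the last expression in \eqref{defJ}, this is the cost of moving one eigenvalue of $G$ to $\beta+1/\beta$.
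\item[3.] The upper bound in Theorem \ref{MDP} (ii) is essentially known, see \cite{PV,Che}. The same convexity argument gives the Gaussian lower bound in (i). The main new ingredient is Lemma \ref{barrier} below.
\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{MDP}}

The idea of the upper bound in (i) is to carry out the truncation in the space of replicas. We draw configurations from the Gibbs measure one at a time and watch the largest eigenvalue of their overlap matrix. As long as it stays below $\beta^{-2}$, the corresponding moments of $Z_N$ are approximately lognormal, even for $\sqrt N$ replicas. Reaching $\beta^{-2}$ costs a factor $e^{-NJ}$, however many replicas are used to get there. Lemma \ref{barrier} contains both statements. The lower bounds come from convexity and from two changes of measure, in Lemmas \ref{spike} and \ref{lowertail}.

Throughout, $b=\beta^2<1$, $W=Z_N/\E Z_N$, $K=3\sqrt{J/v}$, and $N$ is large. We fix $\eps\in(0,1)$ so small that
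\[
1+2\eps<1/\beta<\Lambda:=1/b-\eps,
\]
and we define
\[
V(\lambda):=\frac{1-\eps}2\int_1^\lambda (y-1)\Big(\frac1y-b\Big)\1_{[1+2\eps,\Lambda]}(y)\,dy,\qquad \kappa:=\frac\eps6\Big(\frac1\Lambda-b\Big)>0 .
\]
The function $V$ is nondecreasing, and $V(\Lambda)\to J$ as $\eps\to0$ by \eqref{defJ}. Unless stated otherwise, positive constants $C,c$ and the constants in $O(\cdot)$ depend only on $\beta$ and $\eps$.

For replicas $\sigma^1,\sigma^2,\ldots\in\mathcal S_N$ let $R_{ll'}=\sigma^l\cdot\sigma^{l'}/N$ and
\[
Q_k=(R_{ll'})_{l,l'\le k},\qquad A_k=Q_k-I,\qquad S_k=\tr A_k^2,\qquad \xi_k=\sqrt N\,(R_{l,k+1})_{l\le k}.
\]
Then $\tr A_k=0$ and $S_{k+1}=S_k+2|\xi_k|^2/N$. Let $\lambda_k$ be the largest eigenvalue of $Q_k$, with $\lambda_0=1$. This sequence is nondecreasing. We write $\langle\cdot\rangle$ for the average over independent replicas from the Gibbs measure $e^{-\beta H}/Z_N$. We write $\bE$ for the average over independent uniform replicas, and $\bE_j$ for the latter given $\sigma^1,\dots,\sigma^j$. For $0\le s\le b$ put
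\[
D_k(s)=\exp\Big(\frac{sN}4S_k-\frac s2\binom k2\Big),\qquad v(s)=-\frac12\big(\log(1-s)+s\big),
\]
so that $v(b)=v$. Finally, let $B_k=N^{-1}\sum_{l\le k}\big(\sigma^l(\sigma^l)^T-I\big)$. Since $\E H(\sigma^1)H(\sigma^2)=(NR_{12}^2-1)/2$, a shift of the Gaussian variables gives, for measurable $F\ge0$,
\begin{equation}\label{replica}
\E\big[W^k\langle F(\sigma^1,\dots,\sigma^k,G)\rangle\big]=\bE\big[D_k(b)\,\E F(\sigma^1,\dots,\sigma^k,G+\beta B_k)\big].
\end{equation}

Given $\sigma^1,\dots,\sigma^j$, let $x_i=N^{-1/2}(\sigma^1_i,\dots,\sigma^j_i)\in\R^j$ for $i\le N$. Then
\begin{equation}\label{columns}
\xi_j=\sum_i\sigma_i^{j+1}x_i,\qquad \sum_ix_ix_i^T=Q_j,\qquad |x_i|^2=j/N .
\end{equation}
Let $T\succeq0$ commute with $Q_j$ and satisfy $TQ_j\prec I$. With a standard Gaussian vector $\zeta$, the bound $\cosh y\le e^{y^2/2}$ yields
\begin{equation}\label{det}
\bE_j\,e^{\xi_j^TT\xi_j/2}=\E_\zeta\prod_i\cosh(x_i\cdot T^{1/2}\zeta)\le\det(I-TQ_j)^{-1/2}.
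\end{equation}

\begin{lemma}\label{barrier}
For $0\le s\le b$ and $1\le k\le K\sqrt N$,
\[
\bE\big[D_k(s)\,e^{NV(\lambda_k)};\ \lambda_{k-1}\le\Lambda\big]\le\exp\Big(v(s)\binom k2+Ck\Big).
\]
\end{lemma}

\begin{proof}
We claim that there is a constant $C_1$ such that, for all $s'\in[0,b+\kappa]$ and $1\le j\le K\sqrt N$, on $\{\lambda_j\le\Lambda\}$,
\begin{equation}\label{onestep}
\bE_j\exp\Big(\frac{s'}2|\xi_j|^2+N\big(V(\lambda_{j+1})-V(\lambda_j)\big)\Big)\le2(1-s')^{-j/2}e^{C_1S_j}.
\end{equation}
Write $Q=Q_j$, $\xi=\xi_j$, $\lambda=\lambda_j$ and $\lambda'=\lambda_{j+1}$. Let $\Pi$ be the spectral projection of $Q$ for the interval $(1+\eps,\infty)$, and let $\omega=(1-\eps/2)(1/\lambda-b)$. Since $1\le\lambda\le\Lambda$, we have $b+\omega\le1/\lambda-3\kappa$. Hence
\begin{equation}\label{gap}
(s'+\omega+\kappa)\lambda\le1-\kappa .
\end{equation}

We first show that
\begin{equation}\label{increment}
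N\big(V(\lambda')-V(\lambda)\big)\le\begin{cases}\frac\omega2|\xi|^2&\text{always},\\[2pt] \frac\omega2|\Pi\xi|^2&\text{if }|\xi|^2\le\eps^3N.\end{cases}
\end{equation}
The left side vanishes unless $\lambda'>\max\{\lambda,1+2\eps\}$, so we assume this. On $[\lambda,\lambda']$ we have $y-1\le\lambda'-1$ and $1/y\le1/\lambda$. As $1-\eps\le(1-\eps/2)^2$, it follows that
\begin{equation}\label{Vincr}
V(\lambda')-V(\lambda)\le\frac\omega2\Big(1-\frac\eps2\Big)(\lambda'-1)(\lambda'-\lambda).
\end{equation}
The matrix $Q_{j+1}$ is obtained by bordering $Q$ with the vector $\xi/\sqrt N$ and the diagonal entry $1$. The Schur complement formula therefore gives
\[
N(\lambda'-1)=\xi^T(\lambda'-Q)^{-1}\xi .
\]
The right side is at most $|\xi|^2/(\lambda'-\lambda)$, which with \eqref{Vincr} proves the first case of \eqref{increment}. It is also at most $|\Pi\xi|^2/(\lambda'-\lambda)+|\xi|^2/\eps$. If $|\xi|^2\le\eps^3N$, the last term is at most $\eps^2N\le\frac\eps2N(\lambda'-1)$. This proves the second case.

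We now split the expectation in \eqref{onestep} according to the size of $\xi$. By \eqref{det}, \eqref{gap} and \eqref{increment}, the event $\{|\xi|^2>\eps^3N\}$ contributes at most
\[
e^{-\kappa\eps^3N/2}\,\bE_j e^{(s'+\omega+\kappa)|\xi|^2/2}\le e^{-\kappa\eps^3N/2}\kappa^{-j/2}\le1 .
\]
Its complement contributes at most $\det(I-(s'+\omega\Pi)Q)^{-1/2}$. For each eigenvalue $\alpha$ of $A_j$,
\[
-\frac12\log\frac{1-(s'+\omega\1_{\alpha>\eps})(1+\alpha)}{1-s'}\le\frac{s'\alpha}{2(1-s')}+C_1\alpha^2 .
\]
Indeed, the fraction inside the logarithm is at least $\kappa$ by \eqref{gap}. So the inequality follows from Taylor's formula if $\alpha\le\eps$, and from the boundedness of the left side if $\alpha>\eps$. Summing over $\alpha$ and using $\tr A_j=0$, we obtain \eqref{onestep}.

Iterating \eqref{onestep} gives
\[
\bE\Big[\exp\Big(\frac{s'N}4S_k+NV(\lambda_k)-C_1\sum_{j<k}S_j\Big);\ \lambda_{k-1}\le\Lambda\Big]\le2^k(1-s')^{-\frac12\binom k2}.
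\]
Choose $s'=s+4C_1k/N$. As $S_j\le S_k$, the exponent on the left is at least $sNS_k/4+NV(\lambda_k)$. Replacing $s'$ by $s$ on the right costs a factor $e^{O(k^3/N)}=e^{O(k)}$.
\end{proof}

Our truncation is the random variable $\Theta_n:=\langle\1_{\lambda_n\le\Lambda}\rangle\in[0,1]$, which is nonincreasing in $n$. In the next lemma, the set $\mathcal B$ will be needed only in Section \ref{secspec}. Until then it is the whole space.

\begin{lemma}\label{split}
Let $t$ exceed a sufficiently large constant, let $1\le n\le K\sqrt N$, and let $\mathcal B$ be a Borel set of symmetric matrices.
\begin{enumerate}[(a)]
\item If $n\sqrt v\le3t/2$, then
\[
\E\big[1-\Theta_n;\ X_N>t,\ G\in\mathcal B\big]\le Ne^{-NV(\Lambda)}\max P(G+\beta B_k\in\mathcal B),
\]
where the maximum is over $k\le n$ and $\sigma^1,\dots,\sigma^k$ with $\lambda_k>\Lambda$.
\item If $n=\lfloor t/\sqrt v\rfloor$, then
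\[
\E\big[\Theta_n;\ X_N>t,\ G\in\mathcal B\big]\le e^{-t^2/2+Ct}\max_{\sigma^1,\dots,\sigma^n}e^{-NV(\lambda_n)}P(G+\beta B_n\in\mathcal B).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{X_N>t\}$ we have $1\le W^ke^{kv/2-k\sqrt v\,t}$. Let $\mathcal F$ be a set of $k$-tuples on which $\lambda_{k-1}\le\Lambda$. By \eqref{replica} and Lemma \ref{barrier},
\[
\E\big[\langle\1_{\mathcal F}\rangle;\ X_N>t,\ G\in\mathcal B\big]\le e^{vk^2/2-k\sqrt v\,t+Ck}\max_{\mathcal F}e^{-NV(\lambda_k)}P(G+\beta B_k\in\mathcal B).
\]
For (b), take $k=n$ and $\mathcal F=\{\lambda_n\le\Lambda\}$. For (a), take $\mathcal F=\{\lambda_{k-1}\le\Lambda<\lambda_k\}$ and sum over $k\le n$. In that case the first exponent is at most $k(C-\sqrt v\,t/4)\le0$.
\end{proof}

We turn to the lower bounds. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $G$, and let $\varrho$ be the semicircle law on $[-2,2]$. We use the following facts about the GOE.
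\begin{itemize}
\item[(G1)] In probability, $N^{-1}\sum_i\delta_{\mu_i}\to\varrho$ and $\|G\|\to2$. If $f$ is analytic near $[-2,2]$, then $\sum_if(\mu_i)-N\int f\,d\varrho$ is tight \cite{Joh,BY}.
\item[(G2)] For $\rho>1$ and a unit vector $u$, $\mu_{\max}(G+\rho uu^T)\to\rho+1/\rho$ in probability \cite{FP}.
\item[(G3)] For $x>2$, $N^{-1}\log P(\mu_{\max}(G)>x)\to-\frac12\int_2^x\sqrt{y^2-4}\,dy$ \cite{BDG}.
\end{itemize}
We also use two classical identities, in which $p_k$ are the orthonormal polynomials of $\varrho$, $|r|<1$ and $|x|\le 2$:
\begin{equation}\label{cheb}
\frac1{1-rx+r^2}=\sum_{k\ge0}r^kp_k(x),\qquad\int\log(1-rx+r^2)\,\varrho(dx)=\frac{r^2}2 .
\end{equation}
Let $\E_u$ denote the average over a uniformly distributed unit vector $u\in\R^N$.

\begin{lemma}\label{sphere}
If $0\prec T\preceq C_0I$, then $\E_ue^{-Nu^TTu/2}\le Ce^{-N/2}(\det T)^{-1/2}$, where $C$ depends only on $C_0$.
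\end{lemma}

\begin{proof}
Let $q_T$ be the density of $|y|^2$ for $y\sim\mathcal N(0,T^{-1})$. In polar coordinates,
\[
q_T(N)=q_I(N)\,e^{N/2}(\det T)^{1/2}\,\E_ue^{-Nu^TTu/2}.
\]
Stirling's formula gives $q_I(N)\ge c/\sqrt N$. Fourier inversion gives $q_T(N)\le\int(1+4r^2/C_0^2)^{-N/4}dr\le C/\sqrt N$.
\end{proof}

The next proof uses the tilt by a spherical integral from \cite{GH}, together with the familiar combination of a second moment bound and concentration (cf.\ \cite{Tal98}).

\begin{lemma}\label{spike}
For every $J'>J$ there is $x>0$ such that $P(\log W\ge xN)\ge e^{-NJ'}$ for large $N$.
\end{lemma}

\begin{proof}
Choose $\rho>1/\beta$ and $\eta>0$ with
\[
J'':=\frac{\rho^2-\rho^{-2}}4-\log\rho+\rho\eta<J'.
\]
Let $\zeta$ be a standard Gaussian vector in $\R^N$, independent of $G$, and let $Y=G+\rho\,\zeta\zeta^T/|\zeta|^2$. The law of $Y$ has the density $\mathcal L(Y)=e^{-N\rho^2/4}\,\E_ue^{N\rho u^TYu/2}$ with respect to the GOE.

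Put $z=\rho+1/\rho+\eta$. By (G1) and (G2), the spectrum of $Y$ lies in $[-3,z-\eta/2]$ with probability tending to one, and its empirical distribution tends to $\varrho$. By \eqref{cheb}, $\int\log(z-x)\varrho(dx)\ge\log\rho+1/(2\rho^2)$. Lemma \ref{sphere} with $T=\rho(z-Y)$ now shows that, with probability tending to one,
\begin{equation}\label{LR}
\frac1N\log\mathcal L(Y)\le-\frac{\rho^2}4+\frac{\rho z-1}2-\log\rho-\frac1{4\rho^2}+o(1)\le J''.
\end{equation}

Next we bound $W(Y)$ from below. Let $\langle\cdot\rangle$ still refer to $G$. Fix $h>0$ and put $F(\zeta)=\log\langle e^{h\zeta\cdot\sigma}\rangle$. Completing a square gives
\[
\log W(Y)=\log W(G)-\frac{\beta\rho}2+\log\Big\langle\exp\frac{\beta\rho(\zeta\cdot\sigma)^2}{2|\zeta|^2}\Big\rangle\ge\log W(G)-\frac{\beta\rho}2+F(\zeta)-\frac{h^2|\zeta|^2}{2\beta\rho}.
\]
Since $h^2R\le(1-b)R^2/4+h^4/(1-b)$, the relations \eqref{replica} and \eqref{det} give $\E[W^2\langle e^{Nh^2R_{12}}\rangle]\le Ce^{Nh^4/(1-b)}$. As $\log W(G)$ is tight, we have $\langle e^{Nh^2R_{12}}\rangle\le e^{2Nh^4/(1-b)}$ with probability tending to one.

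Fix such a $G$. We have $\E_\zeta e^F=e^{Nh^2/2}$ and $\E_\zeta e^{2F}=e^{Nh^2}\langle e^{Nh^2R_{12}}\rangle$. By the Paley--Zygmund inequality,
\[
P_\zeta\big(F\ge Nh^2/2-\log2\big)\ge\tfrac14e^{-2Nh^4/(1-b)}.
\]
The function $F$ is $h\sqrt N$-Lipschitz. Gaussian concentration therefore gives $F\ge N(h^2/2-Ch^3)$ with probability tending to one, where $C$ does not depend on $h$. Altogether,
\[
\frac1N\log W(Y)\ge\frac{h^2}2\Big(1-\frac1{\beta\rho}\Big)-Ch^3-o(1)
\]
with probability tending to one. For small $h$ the right side eventually exceeds some $x>0$. Together with \eqref{LR}, this gives $P(\log W\ge xN)\ge(1-o(1))e^{-NJ''}$.
\end{proof}

For the lower tail we average $W$ over the eigenvectors, as in \cite{Com}. We then move the eigenvalues by a change of variables of the kind used in \cite{Joh,BLS}.

\begin{lemma}\label{lowertail}
If $t=t_N\to\infty$ and $t=o(N)$, then $\log P(X_N<-t)\ge-(1+o(1))t^2/2$.
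\end{lemma}

\begin{proof}
Fix $r_0\in(2,\beta+1/\beta)$. By orthogonal invariance,
\[
\E[W\mid\mu]=e^{-b(N-1)/4-\beta\tr G/2}\,\E_ue^{\beta Nu^TGu/2}.
\]
On $\{\|G\|\le r_0\}$, Lemma \ref{sphere} with $T=1+b-\beta G$ gives
\begin{equation}\label{condmean}
\E[W\mid\mu]\le C\exp\sum_if(\mu_i),\qquad f(x):=\frac b4-\frac{\beta x}2-\frac12\log(1+b-\beta x).
\end{equation}
By \eqref{cheb}, $\int f\,d\varrho=0$ and $f'=\frac12\sum_{k\ge2}\beta^kp_{k-1}$ on $[-2,2]$.

Let $\chi$ be a smooth compactly supported function that equals $\int_0^\beta\big((1-rx+r^2)^{-1}-1\big)dr$ for $|x|\le r_0$. On $[-2,2]$ we have
\[
\chi=\sum_{k\ge2}\frac{\beta^k}kp_{k-1},\qquad\chi[x,y]:=\frac{\chi(x)-\chi(y)}{x-y}=\sum_{k,l\ge0}\frac{\beta^{k+l+2}}{k+l+2}\,p_k(x)p_l(y).
\]
Since $2v=\sum_{k\ge2}b^k/k$, it follows that
\begin{equation}\label{chi}
\int f'\chi\,d\varrho=v,\qquad\iint\chi[x,y]^2\varrho(dx)\varrho(dy)+\int\chi^2d\varrho=2v .
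\end{equation}

For small $|\eta|$, let $P_\eta$ be the law of $(\mu_i-\eta\chi(\mu_i))_{i\le N}$. The density of $P_0$ is proportional to $\prod_{i<j}|\mu_i-\mu_j|\,e^{-N\sum\mu_i^2/4}$. Hence the relative entropy of $P_\eta$ with respect to $P_0$ is
\[
\mathcal H(\eta)=\E\Big[-\sum_{i\le j}\log\big(1-\eta\chi[\mu_i,\mu_j]\big)+\frac N4\sum_i\big(\eta^2\chi(\mu_i)^2-2\eta\mu_i\chi(\mu_i)\big)\Big],
\]
where $\chi[x,x]=\chi'(x)$. The term linear in $\eta$ vanishes, because $\mathcal H\ge0=\mathcal H(0)$. Fix $\delta>0$ and take $\eta=(1+2\delta)t/(N\sqrt v)$, which tends to $0$. Taylor's formula, (G1) and \eqref{chi} give
\[
\mathcal H(\eta)=(1+o(1))\,\eta^2N^2v/2=(1+o(1))(1+2\delta)^2t^2/2 .
\]
They also show that $(\eta N)^{-1}\sum_if(\mu_i-\eta\chi(\mu_i))\to-v$ in probability. Thus the event
\[
\mathcal E=\Big\{\max_i|\mu_i|\le r_0,\ \sum_if(\mu_i)\le-(1+\delta)t\sqrt v\Big\}
\]
satisfies $P_\eta(\mathcal E)\to1$. The entropy inequality gives $\log P_0(\mathcal E)\ge-(\mathcal H(\eta)+\log2)/P_\eta(\mathcal E)$. By \eqref{condmean} and Markov's inequality, $P(X_N<-t\mid\mu)\ge1/2$ on $\mathcal E$ for large $N$. We conclude by letting $\delta\to0$.
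\end{proof}

\begin{proof}[Proof of Theorem \ref{MDP}]
Ehrhard's inequality \cite{Ehr} states that $\Phi^{-1}$ of the Gaussian measure is concave along Minkowski combinations of convex sets. Since $X_N$ is a convex function of $G$, the function
\begin{equation}\label{psi}
\psi_N(t):=\Phi^{-1}\big(P(X_N\le t)\big)
\end{equation}
is concave. By Theorem \ref{CLT}, $\psi_N(t)\to t$ for each fixed $t$. For $t\notin[0,1]$, concavity gives
\[
\psi_N(t)\le\psi_N(0)+t\big(\psi_N(1)-\psi_N(0)\big).
\]
Hence $\psi_N(\pm t_N)\le\pm t_N+o(t_N)$, that is,
\[
\log P(X_N>t_N)\ge-(1+o(1))t_N^2/2,\qquad\log P(X_N\le-t_N)\le-(1+o(1))t_N^2/2 .
\]
The second inequality and Lemma \ref{lowertail} prove (ii). The first inequality and Lemma \ref{spike} prove the lower bound in (i), because $t_N=o(N)$.

For the upper bound in (i), apply Lemma \ref{split} with $t=\min\{t_N,2\sqrt{JN}\}$ and $n=\lfloor t/\sqrt v\rfloor$. This gives
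\[
P(X_N>t_N)\le e^{-t^2/2+Ct}+Ne^{-NV(\Lambda)}.
\]
Since $V(\Lambda)\to J$ as $\eps\to0$, (i) follows.

We turn to (iii). If $t_N/\sqrt N\not\to0$, then (i) at the level $xt_N$ with $x$ large rules out the rate function $x^2/2$. In the two asserted LDPs, the upper bounds follow from (i) and (ii). So do the local lower bounds wherever the rate function is strictly monotone, by subtracting two tails. At $x=0$ they follow from Theorem \ref{CLT}.

It remains to consider $t=x\sqrt N$ with $x\ge\sqrt{2J}$. Here $\psi_N(t)\sim\sqrt{2JN}$ by (i). As a function of the standard Gaussian variables $\sqrt NG_{ij}$, $i<j$, the variable $X_N$ is $C\sqrt N$-Lipschitz. The Gaussian isoperimetric inequality gives $\psi_N(t+1)\ge\psi_N(t)+c/\sqrt N$. Therefore
\[
P(t<X_N\le t+1)\ge\frac c{\sqrt N}\,\varphi\Big(\psi_N(t)+\frac c{\sqrt N}\Big)=e^{-NJ+o(N)} .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{Cramer}}

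We first expand the truncated moments
\[
M_k(s):=\bE[D_k(s);\ \lambda_k\le\Lambda],\qquad\widetilde M_k(s):=\bE[D_k(s);\ \lambda_{k-1}\le\Lambda].
\]
By \eqref{replica}, $M_k(b)=\E[W^k\Theta_k]$ and $\widetilde M_{k+1}(b)=\E[W^{k+1}\Theta_k]$. The expansion alone does not give the tails, since the lognormal law is not determined by its integer moments. The concavity of $\psi_N$ will remove this ambiguity.

All estimates below are uniform in $s\in[0,b]$ and $j<k\le K\sqrt N$. Given $j$ replicas with $\lambda_j\le\Lambda$, we drop the index $j$ from $Q_j,A_j,S_j,\xi_j$, and we put
\[
\delta=\frac jN,\qquad\gamma=\frac1{1-s},\qquad\Gamma=(I-sQ)^{-1}.
\]
Note that $j\delta=N\delta^2\le K^2$ and $\|\Gamma\|\le C$. For $z\in\R^j$, with $x_i$ as in \eqref{columns}, let
\[
y_i=\sqrt s\,x_i\cdot z,\qquad U(z)=\sum_i\Big(\frac{y_i^2}2-\log\cosh y_i\Big).
\]
The function $U$ is even and convex, and $0\le U\le\sum_iy_i^4/12$. Moreover,
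\begin{equation}\label{zdensity}
e^{-|z|^2/2}\prod_i\cosh y_i=\exp\Big(-\frac12z^T\Gamma^{-1}z-U(z)\Big).
\end{equation}

\begin{lemma}\label{TV}
We have $M_k(s)\le\widetilde M_k(s)\le(1+e^{-cN})M_k(s)$ and $1-e^{-cN}\le M_k(0)\le1$.
\end{lemma}

\begin{proof}
Lemma \ref{barrier} gives
\begin{equation}\label{crossing}
0\le\widetilde M_k(s)-M_k(s)\le e^{v(s)\binom k2-cN}.
\end{equation}
For $s=0$ we have $\widetilde M_k(0)=M_{k-1}(0)$, so summing \eqref{crossing} gives the second claim.

For the first claim it suffices to show that $r_k:=M_k(s)e^{-v(s)\binom k2}$ is at least $e^{-O(k)}$. By the identity in \eqref{det} and by \eqref{zdensity}, on $\{\lambda_j\le\Lambda\}$,
\[
\bE_je^{s|\xi|^2/2}=(\det\Gamma)^{1/2}\,\E_{z\sim\mathcal N(0,\Gamma)}e^{-U(z)}\ge(1-s)^{-j/2}e^{-CN\delta^2}.
\]
Here we used the inequality of arithmetic and geometric means for $\det(I-sQ)$, and Jensen's inequality for the expectation. With \eqref{crossing} we obtain $r_{j+1}\ge e^{-C}r_j-e^{-cN}$. Since $r_1=1$, it follows that $r_k\ge e^{-Ck}-ke^{-cN}\ge\frac12e^{-Ck}$.
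\end{proof}

Since $\tr A=0$, every function $f$ with bounded second derivative on $[-1,\Lambda-1]$ satisfies
\begin{equation}\label{trace}
\tr f(A)=jf(0)+O(S).
\end{equation}

\begin{lemma}\label{conditional}
Let $0<s\le b$, and fix $j\ge1$ replicas with $\lambda_j\le\Lambda$. Let $\bE_*$ be the expectation under which $\sigma^{j+1}$ has weights proportional to $e^{s|\xi|^2/2}$. Then
\begin{gather}
\|\bE_*\xi\xi^T-Q\Gamma\|\le C\delta,\qquad\bE_*|\xi|^4\le Cj^2,\label{cov}\\
\bE_*|\xi|^2=\gamma j+s\gamma^3\Big(S-\frac{j^2}N\Big)+s^2\gamma^4\tr A^3+O\big(\tr A^4+\delta S+\delta\big).\label{norm}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{det} and \eqref{gap}, $\bE_*e^{\kappa|\xi|^2/2}\le\kappa^{-j/2}$. This gives the bound on the fourth moment.

Let $z=\sqrt s\,\xi+\zeta$, where $\zeta$ is an independent standard Gaussian vector, and let $\bE_*$ also average over $\zeta$. Then
\begin{equation}\label{zxi}
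\bE_*zz^T=I+s\,\bE_*\xi\xi^T,
\end{equation}
and the density of $z$ is proportional to \eqref{zdensity}. This density is even and uniformly log-concave. By the Brascamp--Lieb inequality \cite{BL}, it satisfies the Poincar\'e inequality with constant $\|\Gamma\|\le C$. In particular $\bE_*|a\cdot z|^p\le C_p|a|^p$ for all $a\in\R^j$ and $p\ge1$.

The function $a\cdot\nabla U$ is odd, so it has mean zero. The Poincar\'e inequality and \eqref{columns} give
\begin{equation}\label{gradU}
\begin{split}
\bE_*(a\cdot\nabla U)^2&\le Cs^2\,\bE_*\Big|\sum_i\tanh^2(y_i)\,(x_i\cdot a)\,x_i\Big|^2\\
&\le Cs^2\sum_i(x_i\cdot a)^2\,\bE_*y_i^4\le Cs^4\delta^2|a|^2 .
\end{split}
\end{equation}
For a polynomial $F$, integration by parts yields
\begin{equation}\label{stein}
\bE_*[(a\cdot z)F]=\bE_*[\Gamma a\cdot\nabla F]-\bE_*[F\;\Gamma a\cdot\nabla U].
\end{equation}
Taking $F$ linear and using \eqref{gradU}, we get $\|\bE_*zz^T-\Gamma\|\le Cs^2\delta$. Since $\Gamma-I=sQ\Gamma$, the first bound in \eqref{cov} follows from \eqref{zxi}.

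Taking $a=\Gamma x_i$ and $F=(x_i\cdot z)^3$ in \eqref{stein}, we get in the same way
\[
\bE_*\big[(\Gamma x_i\cdot z)(x_i\cdot z)^3\big]=3(x_i^T\Gamma^2x_i)(x_i^T\Gamma x_i)+O(\delta^3).
\]
Applying \eqref{stein} to each coordinate of $z$ and summing gives
\[
\bE_*|z|^2=\tr\Gamma-\sqrt s\sum_i\bE_*\big[(\Gamma x_i\cdot z)(y_i-\tanh y_i)\big].
\]
Now $y-\tanh y=y^3/3+O(|y|^5)$ and $N\delta^3=O(\delta)$. With \eqref{zxi} we arrive at
\begin{equation}\label{almost}
\bE_*|\xi|^2=\tr(Q\Gamma)-s\sum_i(x_i^T\Gamma^2x_i)(x_i^T\Gamma x_i)+O(\delta).
\end{equation}

For $p=1,2$ write $\Gamma^p=\gamma^pI+\Delta_p$. By \eqref{columns}, \eqref{trace} and the Cauchy--Schwarz inequality,
\[
\sum_ix_i^T\Delta_px_i=\tr(\Delta_pQ)=O(S),\qquad\sum_i(x_i^T\Delta_px_i)^2\le\delta\tr(\Delta_p^2Q)=O(\delta S).
\]
So the sum in \eqref{almost} equals $\gamma^3j^2/N+O(\delta S)$. Finally, expanding $(1+\alpha)/(1-s(1+\alpha))$ at $\alpha=0$ gives
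\[
\tr(Q\Gamma)=\gamma j+s\gamma^3S+s^2\gamma^4\tr A^3+O(\tr A^4).
\]
This proves \eqref{norm}.
\end{proof}

\begin{lemma}\label{expansion}
For $2\le k\le K\sqrt N$,
\[
\log M_k(b)=v\binom k2+\frac{b^3}{12(1-b)^3}\,\frac{k^3}N+O\Big(\frac{k^2}N\Big).
\]
\end{lemma}

\begin{proof}
Let $j=k-1$ and $0<s\le b$. Let $\nu$ be the law of $k$ replicas with density $D_k(s)\1_{\lambda_k\le\Lambda}/M_k(s)$. By Lemma \ref{TV}, replacing the constraint by $\lambda_j\le\Lambda$ changes $\nu$ by at most $e^{-cN}$ in total variation. After this replacement, the conditional expectation given the first $j$ replicas is $\bE_*$. All quantities below are bounded by powers of $N$. We may therefore apply Lemma \ref{conditional} under $\nu$, with an exponentially small error.

The replicas are exchangeable under $\nu$, and $A_k$ has zero diagonal. Hence
\begin{gather*}
\nu(S_k)=\frac kN\nu(|\xi|^2),\qquad\nu(S)=\frac{j-1}N\nu(|\xi|^2),\qquad\nu(\tr A^3)=\frac{j-2}N\nu(\xi^TA\xi),\\
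\nu(\tr A^4)\le\nu(\tr A_k^4)=k\,\nu\big((A_k^4)_{kk}\big)=k\,\nu\Big(\frac{|A\xi|^2}N+\frac{|\xi|^4}{N^2}\Big).
\end{gather*}
By \eqref{cov}, $\nu(|\xi|^2)\le Cj$, so $\nu(S)=O(1)$. By \eqref{cov}, \eqref{trace} and $j\delta=O(1)$,
\[
\bE_*|\xi|^2=\gamma j+O(S+1),\qquad\bE_*\xi^TA\xi=O(S+1),\qquad\bE_*|A\xi|^2=O(S).
\]
It follows that
\[
\nu(S)=\gamma j^2/N+O(\delta),\qquad\nu(\tr A^3)=O(\delta),\qquad\nu(\tr A^4)=O(\delta).
\]
We insert this into \eqref{norm}. Since $\gamma-1=s\gamma$, we get $\nu(|\xi|^2)=\gamma j+s^2\gamma^4j^2/N+O(\delta)$. Therefore
\[
\frac d{ds}\log M_k(s)=\frac k4\big(\nu(|\xi|^2)-j\big)=v'(s)\binom k2+\frac{s^2}{4(1-s)^4}\,\frac{k^3}N+O\Big(\frac{k^2}N\Big).
\]
We integrate over $s\in[0,b]$ and use Lemma \ref{TV} for $M_k(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Cramer}]
We begin with (i). Choose $\eps$ so small that $V(\Lambda)>\tau^2/2$. It suffices to prove the estimate along every sequence $t=t_N\in[0,\tau\sqrt N]$, with a constant in $O(\cdot)$ that does not depend on the sequence. Bounded sequences are covered by Theorem \ref{CLT}. Passing to subsequences, we may assume that $t\to\infty$. Put
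\[
k=\lfloor t/\sqrt v\rfloor,\qquad\theta=k\sqrt v,\qquad t_0=\theta+3c_\beta\theta^2/N,
\]
so that $t-t_0$ is bounded. Let $\widehat M_l=\E[\Theta_le^{l\sqrt vX_N}]=e^{lv/2}M_l(b)$. By Lemma \ref{expansion},
\begin{equation}\label{Mhat}
\log\widehat M_l=\frac{(l\sqrt v)^2}2+c_\beta\frac{(l\sqrt v)^3}N+O\Big(\frac{l^2}N\Big).
\end{equation}
For $y\in\R$ and fixed $m\in\mathbb Z$ define
\[
f_N(y)=\frac{\theta e^{\theta(t_0+y)}}{\widehat M_k}P(X_N>t_0+y),\qquad f_{N,m}(y)=\frac{\theta e^{\theta(t_0+y)}}{\widehat M_k}\E[\Theta_{k+m};\ X_N>t_0+y].
\]
We show in three steps that $f_N\to\varphi$ locally uniformly.

\emph{Step 1: consequences of the moments.} We have $\theta t_0-\log\widehat M_k\le\tau^2N/2+o(N)$. So Lemma \ref{split} (a) shows that $f_N-f_{N,m}\to0$ locally uniformly, for each $m$. By Fubini's theorem, $\int f_{N,0}=1$ and
\[
\int e^{m\sqrt v\,y}f_{N,m}(y)\,dy=\frac\theta{\theta+m\sqrt v}\,e^{-m\sqrt v\,t_0}\,\frac{\widehat M_{k+m}}{\widehat M_k}.
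\]
By \eqref{Mhat} and the choice of $t_0$, there is a constant $C_2$, independent of $m$, with
\begin{equation}\label{mombound}
\limsup_{N\to\infty}\int e^{m\sqrt v\,y-m^2v/2}f_{N,m}(y)\,dy\le C_2\qquad\text{for all }m\in\mathbb Z.
\end{equation}
We have $f_{N,0}\le f_{N,-1}$, and $\E[W^{k+1}\Theta_k]\le2M_{k+1}(b)$ by Lemma \ref{TV}. The cases $m=\pm1$ of \eqref{mombound} therefore show that $\int e^{\sqrt v|y|}f_{N,0}(y)\,dy$ is bounded. Thus the probability densities $f_{N,0}$ are tight.

\emph{Step 2: consequences of concavity.} Recall $\psi_N$ from \eqref{psi}. By Theorem \ref{MDP} (i), $\psi_N(rt)/t\to r$ for every fixed $r$ in a neighborhood of $1$. Since $\psi_N$ is concave, its slopes at bounded distance from $t$ tend to $1$. So the concave functions $g_N(y)=\psi_N(t_0+y)-\psi_N(t_0)$ tend to $y$ locally uniformly. Using $1-\Phi(x)\sim\varphi(x)/x$, we obtain, locally uniformly,
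\[
P(X_N>t_0+y)=(1+o(1))\,\frac{\varphi(\psi_N(t_0))}\theta\exp\Big(-\psi_N(t_0)g_N(y)-\frac{y^2}2\Big).
\]
As $\psi_N(t_0)>0$, this means that
\begin{equation}\label{logconvex}
f_N(y)=(1+o(1))\,\varphi(y)\,e^{h_N(y)}
\end{equation}
locally uniformly, with convex functions $h_N$.

\emph{Step 3: $h_N$ tends to zero.} Restrict the integral in \eqref{mombound} to $|y-m\sqrt v|\le1$. By Step 1 and \eqref{logconvex},
\[
\limsup_{N\to\infty}\int_{-1}^1\varphi(r)\,e^{h_N(m\sqrt v+r)}dr\le C_2 .
\]
Jensen's inequality gives $\limsup_Nh_N(m\sqrt v)<C_3$, with $C_3$ independent of $m$. By convexity, for every $R$ the concave function $C_3-h_N$ is eventually nonnegative on $[-R,R]$. For $R_1<R$ this implies
\begin{equation}\label{harnack}
C_3-h_N(y')\ge\frac{R-R_1}{R+R_1}\,\big(C_3-h_N(y)\big)\qquad\text{for all }y,y'\in[-R_1,R_1].
\end{equation}
If $R_1$ is large, tightness gives $\int_{-R_1}^{R_1}\varphi e^{h_N}\ge1/2$ eventually, so $h_N\ge-\log2$ at some point of $[-R_1,R_1]$. Since $R$ is arbitrary, \eqref{harnack} shows that $h_N(0)$ is bounded and that $h_N-h_N(0)\to0$ locally uniformly. Tightness and $\int f_{N,0}=1$ then force $h_N(0)\to0$. Hence $f_N\to\varphi$ locally uniformly.

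Evaluating at $y=t-t_0$, we find
\[
P(X_N>t)=(1+o(1))\,\theta^{-1}\widehat M_k\,e^{-\theta t}\varphi(t-t_0).
\]
We have $0\le t-\theta\le\sqrt v$ and $t_0-\theta=O(t^2/N)=O(1)$. So \eqref{Mhat} gives
\[
\log\widehat M_k-\theta t-\frac{(t-t_0)^2}2=-\frac{t^2}2+c_\beta\frac{t^3}N+O\Big(\frac{t^2}N\Big).
\]
Since $\varphi(t)/\theta\sim1-\Phi(t)$, this proves (i).

For (ii), let $t_1=\sqrt{JN}$. Sequences with $t_N\le t_1$ are covered by (i), because $c_\beta>0$. At $t_1$ the ratio in (i) is at least $e^{c\sqrt N}$, which implies $\psi_N(t_1)\le t_1-c'$ for some $c'>0$. The function $\psi_N(t)-t$ is concave and tends to $0$ at $t=0$. Hence $\psi_N(t)\le t-c'$ for all $t\ge t_1$, and the ratio tends to infinity uniformly in this range.
\end{proof}

\section{Proof of Theorem \ref{Spec}}\label{secspec}

By \eqref{replica}, the replicas act on the disorder by adding the matrix $\beta B_k$. The nonzero eigenvalues of $B_k+(k/N)I$ are those of $Q_k$. An overlap matrix whose largest eigenvalue is $\beta^{-2}$ therefore plants a spike of strength $1/\beta$ in $G$, and this spike creates an eigenvalue at $\beta+1/\beta$. To make this precise we use Lemma \ref{split} and the Gaussian concentration bound
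\begin{equation}\label{conc}
P\big(|\mu_{\max}(G+B)-\E\mu_{\max}(G+B)|>r\big)\le2e^{-Nr^2/4},
\end{equation}
which holds for every deterministic symmetric matrix $B$.

\begin{proof}[Proof of Theorem \ref{Spec}]
Fix $\eta>0$. Constants may now depend on $\eta$.

Suppose first that $t_N\le\tau\sqrt N$ with $\tau<\sqrt{2J}$. Choose $\eps$ with $V(\Lambda)>\tau^2/2$. Let $n=\lfloor t_N/\sqrt v\rfloor$ and $\mathcal B=\{|\mu_{\max}-2|>\eta\}$.

If $\lambda_n\le1/\beta$, then $-(n/N)I\preceq\beta B_n\preceq\Pi$, where $\Pi$ is now the orthogonal projection onto the span of $\sigma^1,\dots,\sigma^n$. For unit vectors $u,u'$ we have $\E(u^TGu-u'^TGu')^2\le4|u-u'|^2/N$. With a standard Gaussian vector $\zeta$, the Sudakov--Fernique inequality and $n=o(N)$ give
\[
\E\mu_{\max}(G+\Pi)\le\E\max_{|u|=1}\Big(\frac{2\,\zeta\cdot u}{\sqrt N}+|\Pi u|^2\Big)\le\max_{0\le r\le1}\big(2\sqrt{1-r}+r\big)+o(1)=2+o(1).
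\]
By (G1) and \eqref{conc}, it follows that $P(G+\beta B_n\in\mathcal B)\le e^{-cN}$. If instead $\lambda_n>1/\beta$, then $V(\lambda_n)\ge V(1/\beta)>0$. Lemma \ref{split} thus gives
\[
P(X_N>t_N,\ G\in\mathcal B)\le e^{-t_N^2/2+Ct_N-cN}+Ne^{-NV(\Lambda)}.
\]
This is exponentially smaller than $P(X_N>t_N)=e^{-t_N^2/2+o(N)}$.

Suppose now that $t_N\ge\tau\sqrt N$ with $\sqrt{2J}<\tau<2\sqrt J$. Then $P(X_N>t_N)=e^{-NJ+o(N)}$. By (G3) and \eqref{defJ}, the event $\{\mu_{\max}(G)>\beta+1/\beta+\eta\}$ has exponentially smaller probability. It remains to treat $\mathcal B=\{\mu_{\max}<\beta+1/\beta-\eta\}$.

Fix $\rho\in(1,1/\beta)$ with $\rho+1/\rho>\beta+1/\beta-\eta/2$, and let $\eps$ be so small that $\beta\Lambda\ge\rho$. If $\lambda_k>\Lambda$, then $\beta B_k\succeq\rho uu^T-(k/N)I$ for some unit vector $u$. By (G2) and \eqref{conc}, we then have $P(G+\beta B_k\in\mathcal B)\le e^{-N\eta^2/20}$ for all $k\le K\sqrt N$. Lemma \ref{split} at the level $t=\tau\sqrt N$ gives
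\[
P(X_N>t_N,\ G\in\mathcal B)\le e^{-\tau^2N/2+o(N)}+Ne^{-N(V(\Lambda)+\eta^2/20)}.
\]
For small $\eps$, both terms are exponentially smaller than $e^{-NJ}$.
\end{proof}

\begin{remark}
Two finer questions remain open. For $t_N\ge(1-o(1))\sqrt{2JN}$ we have only logarithmic asymptotics, so the width of the window in which the largest eigenvalue jumps is not determined. Also, the proof of Theorem \ref{Cramer} uses positive integer moments of $Z_N$, and it does not give the relative error of the normal approximation in the lower tail.
\end{remark}

\end{document}
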